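# Certifying Continuous Models of Chaotic Physics at Any Sampling Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence test of Krishnapriyan, Queiruga, Erichson and Mahoney indicates whether a learned differential equation is *a* continuous description of discrete data. It does not say whether the model is *the* system that produced them. Because of aliasing, existing guarantees of that kind require fast sampling. We prove that chaos can remove this requirement. For every smooth three-dimensional flow with a mixing measure of positive entropy, one trajectory, sampled at any fixed interval, determines the vector field on the support of the measure among all $C^1$ models. Related results hold in every dimension. For the classical Lorenz system, a limiting test error $\varepsilon$ bounds the mean error of the vector field by $C\varepsilon^\gamma$, where $\gamma>0$ does not depend on the sampling interval. On a hyperbolic attractor, the worst error between snapshots is of exact order $\varepsilon\log(1/\varepsilon)$ if and only if the stable and unstable directions are not jointly integrable. No system with nontrivial recurrence has a better rate, and systems without exponential instability cannot attain this one.

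## Introduction

Many physical systems obey a differential equation $\dot x=f(x)$ but are observed only through snapshots $x_0,x_1,\dots$ taken $\Delta t$ apart. ODE-Nets [2] and SINDy [3] fit a model $\dot x=g(x)$ to such data. The model is then used at times that were never observed, and $g$ is often read as the physical law. Both uses presuppose that agreement at the snapshots forces agreement between them.

Krishnapriyan et al. [1] proposed to validate such a model by refining the step $h$ of its integrator. They call the model a ContinuousNet if its error as $h\to0$ is no worse than its ordinary validation error. They note that this identifies some continuous dynamics, which need not be the true one. Their analysis covers scalar linear equations, and their experiments exclude chaos. They close by asking for tests that apply to less well-posed systems when the true dynamics is needed, and for a posteriori error bounds.

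The obstacle is aliasing. Suppose that a region is filled with periodic orbits of period $P(x)$, as for the harmonic oscillator, pendulum and Lotka–Volterra examples of [1]. The model

$$g=(1+P/\Delta t)\,f \tag{1}$$

makes one extra revolution between snapshots. It matches every trajectory in the region at every observation, and its error tends to zero as $h\to 0$.

Existing theory excludes such models by making $\Delta t$ small. Keller and Du [4] study convergence as $\Delta t\to0$. Zhu et al. [5] bound $g-f$ for small $\Delta t$ and analytic networks, using a loss on a complex neighborhood. Lu and Tsai [6] impose a Nyquist condition, Zeng et al. [7] derive one from the Koopman spectrum, and Pan and Bölcskei [8] refine the sampling with the target accuracy. The closest work is that of Shumaylov et al. [9], who showed that chaos helps a single trajectory to determine $f$, and that the Lorenz system is discoverable among analytic models. They observe the trajectory in continuous time, so $f$ is known along it and aliasing does not arise.

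In this work, $\Delta t$ is fixed and may be arbitrarily large. Let $\varphi_t$ and $\psi_t$ be the flows of $f$ and $g$ on $\mathbb R^d$, and put

$$T=\varphi_{\Delta t},\qquad G=\psi_{\Delta t}.$$

Let $\Lambda$ be the compact invariant set of interest. Let $K\supseteq\Lambda$ be a compact set in which the validation states are dense. We restart the model at each state and use the maximum error, one of the metrics considered in [1]. The error curve of the convergence test then levels off at

$$\mathrm{Error}(0):=\lim_{h\to0}\mathrm{Error}(h)=\max_{x\in K}|G(x)-T(x)|. \tag{2}$$

The error between snapshots, which cannot be observed, is

$$\mathrm{Interp}(g)=\max_{x\in\Lambda}\ \max_{0\le t\le\Delta t}|\psi_t(x)-\varphi_t(x)|. \tag{3}$$

**Definition 1 (Certification).** For a class $\mathcal F$ of models, let

$$W(\varepsilon)=\sup\{\mathrm{Interp}(g):g\in\mathcal F,\ \mathrm{Error}(0)\le\varepsilon\}.$$

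The convergence test *certifies* $\mathcal F$ if $W(\varepsilon)\to0$ as $\varepsilon\to0$.

We show that the test certifies models of broad classes of chaotic systems, with no relation imposed between $\Delta t$ and the time scales of $f$ or $g$. We then determine how fast $W$ can decay. Two ideas come from hyperbolic dynamics. One is that symmetries of a hyperbolic flow tend to preserve its orbits, as in the study of centralizers [10, 11]. The other is to compare values of a function along chains of stable and unstable curves [12, 13]. Our contribution is to obtain identification from a single sampled trajectory, and to prove sharp bounds for models that fit only approximately.

## Results and Discussion

We first treat exact fits. We then give error bounds for the Lorenz system and for hyperbolic attractors, followed by lower bounds and counterexamples. The dynamical terms are defined in Methods.

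**Setup.** The field $f$ is smooth. Except in Theorem 4, we assume the following.

> **(S)** $\Lambda$ is the support of a flow-invariant probability measure $\mu$ that is ergodic for $T$, and $\Lambda$ is neither a point nor a periodic orbit.

If the flow is mixing, then $T$ is ergodic for every $\Delta t>0$. If the flow is only ergodic, this holds for all but countably many $\Delta t$. The choice $K=\Lambda$ describes validation on one long trajectory.

For the error bounds, we cut off $f$ far from $K$, so that it and all its derivatives are bounded. Let $\mathcal F_1(L)$ be the class of vector fields that are bounded by $L$ and $L$-Lipschitz. Let $\mathcal F_2(L)\subset\mathcal F_1(L)$ consist of those whose derivative is also $L$-Lipschitz. Every network with tanh hidden layers lies in some $\mathcal F_2(L)$. We allow any $L$ with $f\in\mathcal F_2(L-1)$. Positive constants $C,c$ may depend on the system, $K$, $\Delta t$ and $L$, but not on $g$ or $\varepsilon$.

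### Identification: Recovering the Vector Field at Any Sampling Interval

The measure $\mu$ is *hyperbolic* if it has exactly one zero Lyapunov exponent. We call $\Lambda$ *thick* if every $C^1$ function that vanishes on $\Lambda$ also has zero derivative on $\Lambda$.

**Theorem 1.** *Let $g$ be locally Lipschitz, with $G$ defined on $K$ and $\mathrm{Error}(0)=0$. Then $g=f$ on $\Lambda$ in each of the following cases.*

- *(a) $\mu$ is hyperbolic, $\Lambda$ is thick, and $g$ is $C^1$. The first two conditions hold automatically if $d=3$ and $\mu$ has positive entropy.*
- *(b) $\mu$ is hyperbolic and $K$ contains a neighborhood of $\Lambda$.*
- *(c) $f$ and $g$ are real analytic, and $\Lambda$ is an attractor containing a nondegenerate homoclinic orbit.*

*In case (c), and in case (a) with $f$ and $g$ analytic, $g=f$ on all of $\mathbb R^d$.*

Cases (a) and (c) need only one trajectory. In dimension three, (a) assumes no uniform hyperbolicity. Case (c) covers tanh networks and polynomial libraries, and allows a low-dimensional attractor in a state space of any dimension. Case (b) is close to the classical centralizer argument.

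We use **Setting A** to mean the hypotheses on $\mu$ and $\Lambda$ in (a), with models in $\mathcal F_2(L)$. **Setting B** means the hypotheses of (b), with models in $\mathcal F_1(L)$.

**Corollary 1.** *In Settings A and B, the convergence test certifies the model class.*

Supplementary Note 1 contains both proofs. Certification also controls the vector field. Since $\psi_t(x)-\varphi_t(x)=t(g-f)(x)+O(t^2)$, optimizing over $t$ gives

$$\max_\Lambda|g-f|\le C\,\mathrm{Interp}(g)^{1/2}. \tag{4}$$

### The Lorenz System

The Lorenz attractor contains an equilibrium and is not uniformly hyperbolic. Nevertheless, one trajectory gives a bound of Hölder type.

**Theorem 2.** *Let $\Lambda$ be the Lorenz attractor at the parameters $(10,28,8/3)$, and let $\mu$ be its physical measure. More generally, let $\Lambda\subset\mathbb R^3$ be an attractor satisfying (L1)–(L4) in Methods. There is $\gamma>0$, depending only on the system, with the following property. For every $\Delta t>0$, every $L$, and every $g\in\mathcal F_2(L)$ with $\max_\Lambda|G-T|\le\varepsilon$,*

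$$\int|g-f|\,d\mu+\int\max_{0\le t\le\Delta t}|\psi_t-\varphi_t|\,d\mu\le C\varepsilon^\gamma. \tag{5}$$

See Supplementary Note 2 for the proof. The trajectory may circle the wings of the attractor any number of times between observations. This affects $C$, but not $\gamma$.

### Interpolation: The Optimal A Posteriori Bound

For uniformly hyperbolic attractors, we characterize when the unobserved error exceeds the observed one by only a logarithmic factor.

**Theorem 3.** *Let $\Lambda$ be a hyperbolic attractor, in Setting A or B.*

- *(a) If $\Lambda$ is not jointly integrable, then $W(\varepsilon)\le C\varepsilon\log(1/\varepsilon)$ for $0<\varepsilon\le1/e$.*
- *(b) If $\Lambda$ is jointly integrable and $K$ lies in its basin, there is $\alpha<1$ such that $W(\varepsilon)\ge c\,\varepsilon^\alpha$ for all small $\varepsilon$.*

Case (a) is the typical one [12, 19]. In that case the physical measure is mixing [18], so every $\Delta t$ is allowed. The next result shows that the logarithm is unavoidable, and that attaining this rate requires exponential instability.

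**Theorem 4.** *Let $\Lambda$ be any compact invariant set carrying an invariant probability measure that is not concentrated on equilibria. For either model class and every $K$,*

$$W(\varepsilon)\ge c\,\varepsilon\log(1/\varepsilon)\quad\text{for all small }\varepsilon. \tag{6}$$

*If also $T(K)\subseteq K$ and $\limsup_n n^{-1}\log\max_K\|DT^n\|\le0$, then $W(\varepsilon)/(\varepsilon\log(1/\varepsilon))\to\infty$ as $\varepsilon\to0$.*

Supplementary Note 3 proves the upper bound, and Supplementary Note 4 proves the lower bounds. In the situation of Theorem 3(a), they combine to give

$$W(\varepsilon)\asymp\varepsilon\log(1/\varepsilon).$$

The last assertion of Theorem 4 applies near a stable limit cycle and on a compact annulus of pendulum oscillations. These systems miss the optimal rate at every fixed $\Delta t$, however small.

### Finite and Noisy Validation Data

Suppose that every point of $K$ is within $\rho$ of one of $x_0,\dots,x_{N-1}$, and that the measurements satisfy $|\tilde x_n-x_n|\le\xi$. Let $\bar x^h_{n+1}$ be the prediction from $\tilde x_n$ by a consistent Runge–Kutta scheme with a small step $h$ dividing $\Delta t$. The map $G-T$ is Lipschitz and the integration error is $O(h)$, so

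$$\mathrm{Error}(0)\le\max_{n<N}|\bar x^h_{n+1}-\tilde x_{n+1}|+C(h+\rho+\xi). \tag{7}$$

The right side can be used as $\varepsilon$ in Theorems 2 and 3(a). No term requires $\Delta t\to0$. For $K=\Lambda$, a longer trajectory reduces $\rho$, and so substitutes for faster sampling.

### Systems That Cannot Be Certified

Equation (1) gives aliases for periodic motion. Two further examples show why Theorem 1 needs hypotheses beyond chaos. Let $f$ be the Lorenz field, let $y\in\mathbb R^2$, and let $J$ be rotation by a right angle.

**A second zero exponent.** The systems $(f(x),\omega Jy)$ and $(f(x),(\omega+2\pi/\Delta t)Jy)$ have the same sampled map everywhere. If $\omega\Delta t/2\pi$ is irrational, (S) holds on $\Lambda\times\{|y|=1\}$.

**An attractor that is not thick.** The systems $(f(x),-y)$ and $(f(x),(2\pi/\Delta t)J(y-y_0))$, with $y_0\ne0$, have the same sampled map on $\Lambda\times\{0\}$. Their vector fields differ there. Redundant state variables can therefore invalidate the certificate from one trajectory.

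## Conclusion

For the chaotic systems studied here, a continuous model that fits the snapshots must approximate the true dynamics on $\Lambda$, however far apart the snapshots are. The limiting value of the convergence test controls the error between observations. On typical hyperbolic attractors it does so at the best possible rate.

Several limitations remain. The constants depend on the unknown system and on $\Delta t$ and $L$, and we do not compute them. The optimal rate for the Lorenz system is left open between (5) and the scale suggested by (6). Finally, the results concern validation. They do not assert that an optimizer will find an accurate model when $\Delta t$ is large.

## Methods

### Criteria from Dynamical Systems Theory

An *attractor* is a transitive compact set $\Lambda=\bigcap_{t\ge0}\varphi_t(U)$, where $U$ is a trapping neighborhood. It is connected and contains the unstable manifolds of its orbits.

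**Sampled trajectories.** Suppose that the continuous-time averages along a bounded trajectory converge to $\mu$. Every limit $\mu'$ of the empirical measures of its snapshots is $T$-invariant, and

$$\frac1{\Delta t}\int_0^{\Delta t}(\varphi_t)_*\mu'\,dt=\mu.$$

Ergodicity of $T$ forces $(\varphi_t)_*\mu'=\mu$ for almost every $t$, so $\mu'=\mu$. The snapshots therefore accumulate on all of $\Lambda$. This justifies the choice $K=\Lambda$.

**Nondegenerate homoclinic orbits.** Consider a hyperbolic periodic orbit of saddle type. Suppose that the multipliers $\lambda_1,\dots,\lambda_{d-1}$ of its return map satisfy $\prod_j\lambda_j^{k_j}\ne1$ for all nonzero $k\in\mathbb Z^{d-1}$. Sternberg's theorem [22] gives a smooth chart in which the return map is $(s,u)\mapsto(A_ss,A_uu)$. Here $A_s$ contracts and $A_u$ expands, and both are diagonal in complex eigencoordinates. A transverse homoclinic orbit passes through points $(q^s,0)$ and $(0,q^u)$. We call it *nondegenerate* if the multiplier condition holds and no eigencoordinate of $q^s$ or $q^u$ is zero.

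**Attractors of Lorenz type.** Theorem 2 uses the following properties, for some $\kappa>0$ and all $t\ge0$.

- **(L1)** There is a continuous invariant splitting $\mathbb R^3=E^s\oplus E^{cu}$ over $\Lambda$, with $\dim E^{cu}=2$ and $f\in E^{cu}$. It satisfies $\|D\varphi_t|_{E^s}\|\le Ce^{-\kappa t}$ and $|\det D\varphi_t|_{E^{cu}}|\ge ce^{\kappa t}$.
- **(L2)** Through each $z\in\Lambda$ passes a curve $W^s(z)$, of uniform length on both sides of $z$, tangent to a continuous extension of $E^s$. Its points $x$ satisfy $|\varphi_tx-\varphi_tz|\le Ce^{-\kappa t}$.
- **(L3)** $\Lambda$ contains a hyperbolic periodic orbit with a transverse homoclinic orbit.
- **(L4)** With $\|F\|_{\rm Lip}=\sup|F|+\mathrm{Lip}(F)$,

$$\Big|\int F_1\,(F_2\circ\varphi_t)\,d\mu-\int F_1\,d\mu\int F_2\,d\mu\Big|\le Ce^{-\kappa t}\|F_1\|_{\rm Lip}\|F_2\|_{\rm Lip}.$$

For the classical Lorenz attractor, (L1), (L3) and the existence of a physical measure with full support and positive entropy follow from Tucker's theorem [14] and the theory of singular hyperbolic attractors [15]. Property (L2) is [17, Propositions 2.7 and 2.8], and (L4) is [16, Theorem 1.1].

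**Hyperbolic attractors.** Such an attractor has no equilibria, and has a continuous invariant splitting $E^s\oplus\mathbb Rf\oplus E^u$ with uniform contraction on $E^s$ and expansion on $E^u$. We use the following standard facts [18, 20].

Compact subsets of the basin approach $\Lambda$ exponentially fast. Points of a local strong stable manifold $W^s_\rho(x)$ approach the orbit of $x$ at a uniform exponential rate. The same holds for $W^u_\rho(x)\subset\Lambda$ in backward time. For nearby $x,y\in\Lambda$, there is a unique small number $\nu(x,y)$ such that

$$W^u_{\rm loc}(x)\cap W^s_{\rm loc}(\varphi_{-\nu(x,y)}y)\ne\emptyset. \tag{8}$$

The intersection is one point of $\Lambda$, which depends continuously on $(x,y)$, and $\nu$ is Hölder continuous.

The attractor is *jointly integrable* if there is $\rho>0$ such that $\nu(x,z)=0$ whenever $y\in\Lambda$, $x\in W^s_\rho(y)\cap\Lambda$ and $z\in W^u_\rho(y)$. This means that small quadrilaterals with stable and unstable sides close without a time shift.

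### An Invariance Equation for the Model Error

A flow transports its own vector field, so $DT\,f=f\circ T$. If $g$ is $C^1$, then also $DG\,g=g\circ G$. The error $w=g-f$ therefore satisfies

$$w\circ T-DT\,w=(g\circ T-g\circ G)+(DG-DT)\,g. \tag{9}$$

The data control $G-T$ on $\Lambda$, and thickness extends this control to $DG-DT$. Thus $w$ is almost invariant under $DT$. Since $w$ is bounded, stretching forces it to be nearly parallel to $f$. What remains is an error in speed, which mixing forces to be nearly constant. On a nonperiodic orbit, a constant error in speed is visible in the snapshots.

The following lemmas supply the main steps.

**Lemma 1.** *If $d=3$ and $\mu$ has positive entropy, then $\mu$ is hyperbolic and $\Lambda$ is thick.*

**Lemma 2.** *Let $\Lambda$ be a hyperbolic attractor that is not jointly integrable. Suppose that $v:\Lambda\to\mathbb R^d$ satisfies $\|v\|_{\rm Lip}\le B$ and $|v\circ T-DT\,v|\le\delta$, where $0<\delta\le1/e$. Put $a=\langle v,f\rangle/|f|^2$. Then*

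$$\max_\Lambda|v-af|\le C\delta,\qquad \max_\Lambda a-\min_\Lambda a\le C_B\,\delta\log(1/\delta).$$

**Lemma 3.** *Given $c_0>0$, there are $c_1,c>0$ with the following property. If $u:\mathbb R^d\to\mathbb R$ is smooth and $\|u\|_{C^3}\le c_1$, then $g=f/(1+Du\,f)$ lies in $\mathcal F_2(L)$, and*

$$\mathrm{Error}(0)\le2L\max_K|u\circ T-u|,\qquad \mathrm{Interp}(g)\ge c\,|u(\varphi_tx)-u(x)|.$$

*The second bound holds for all $t\in[0,\Delta t]$ and all $x\in\Lambda$ with $|f(x)|\ge c_0$. Assumption (S) is not needed.*

They are proved in Supplementary Notes 1, 3 and 4, respectively.

## Supplementary Note 1: Exact identification

Under (S), $f\ne0$ almost everywhere. Otherwise ergodicity would make $\mu$ a point mass. Also, $\Lambda$ contains a dense orbit and is neither a point nor a periodic orbit. Hence

$$\varphi_s|_\Lambda\ne\mathrm{id}\quad\text{for every }s\ne0. \tag{10}$$

**Proof of Lemma 1.** After a cutoff, we may regard the flow as acting on a torus. Ruelle's inequality for $T$ and $T^{-1}$ gives a positive and a negative exponent. The direction $f$ has exponent zero. The Oseledets splitting thus consists of three lines $E^u$, $\mathbb Rf$ and $E^s$.

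For an ergodic measure of positive entropy of a $C^2$ diffeomorphism, the conditional measures on unstable manifolds have no atoms [21]. Almost every $x$ is therefore a limit of other points of $\Lambda$ along its local unstable curve. The same argument for $T^{-1}$ applies to its stable curve. The orbit of $x$ also lies in $\Lambda$.

If a $C^1$ function vanishes on $\Lambda$, its derivative at such an $x$ vanishes on all three lines. These points are dense in $\Lambda$, so the derivative vanishes throughout $\Lambda$. ∎

**Proof of Theorem 1(a) and (b).** We first show that

$$DT(x)\,g(x)=g(Tx)\qquad(x\in\Lambda). \tag{11}$$

In case (a), thickness gives $DG=DT$ on $\Lambda$, and (11) follows from $DG\,g=g\circ G$. In case (b), for small $t$ we have $T(\psi_tx)=G(\psi_tx)=\psi_t(Tx)$. Differentiating at $t=0$ gives (11).

By (11), the vectors $DT^n(x)g(x)$, $n\in\mathbb Z$, are bounded. At almost every $x$, the vector $g(x)$ must therefore lie in the Oseledets subspace with exponent zero. Hence $g=af$ almost everywhere, for a scalar function $a$.

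Equation (11) now gives $a\circ T=a$, so $a$ is almost everywhere constant. By continuity, $g=af$ on $\Lambda$ with this constant. Uniqueness of solutions gives $\psi_t=\varphi_{at}$ on $\Lambda$. Since $G=T$ there, (10) forces $a=1$.

In case (a) with analytic fields, repeated use of thickness shows that all derivatives of $g-f$ vanish on $\Lambda$. Thus $g=f$ everywhere. ∎

**Proof of Theorem 1(c).** Take a small flat cross-section $\Sigma$ through a point $p$ of the periodic orbit, with the chart described in Methods.

*Step 1: a sequence of homoclinic points.* By transversality, the unstable manifold near $(q^s,0)$ contains a graph $s=\sigma(u)$. The stable manifold near $(0,q^u)$ contains a graph $u=\tilde\sigma(s)$. For large $n$, the map

$$u\mapsto\tilde\sigma\big(A_s^{2n}\sigma(A_u^{-2n}u)\big)$$

is a contraction near $q^u$, with a fixed point $u_n\to q^u$. It gives a transverse intersection of the second graph with the $2n$-th image of the first. The midpoint of the corresponding orbit segment is

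$$z_n=\big(A_s^n\sigma(A_u^{-2n}u_n),\ A_u^{-n}u_n\big).$$

This is a transverse homoclinic point, and it lies in $\Lambda$ because $\Lambda$ is an attractor. Write $q=(q^s,q^u)$. The $j$-th coordinate of $z_n$ is $\zeta_j^n(q_j+o(1))$, where $\zeta_j$ is whichever of $\lambda_j^{\pm1}$ has modulus less than one.

*Step 2: an analytic function $F$ vanishing on the orbits of the $z_n$ vanishes near $p$.* Let $\sum_k c_kz^k$ be the formal Taylor series of $F|_\Sigma$ in the eigencoordinates. Suppose that it is nonzero, and put $\rho=\max\{|\zeta^k|:c_k\ne0\}$. Taylor's theorem, taken to sufficiently high order, gives

$$0=\rho^{-n}F(z_n)=\sum_{|\zeta^k|=\rho}c_kq^k(\zeta^k/\rho)^n+o(1).$$

The sum is finite. By the multiplier condition, the numbers $\zeta^k/\rho$ are distinct points of the unit circle. The mean square of the sum over $n$ thus tends to $\sum|c_kq^k|^2>0$, a contradiction.

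So $F|_\Sigma$ vanishes to infinite order at $p$. This property does not depend on the smooth chart, and analyticity gives $F|_\Sigma=0$. Applying the argument to $F\circ\varphi_t$ for all small $t$ proves the claim.

*Step 3: conclusion.* Apply Step 2 to the components of $G-T$, which are analytic on a connected neighborhood of $\Lambda$. Then $G=T$ on that neighborhood, so (11) holds.

A hyperbolic periodic orbit together with a transverse homoclinic orbit forms a hyperbolic set. On such a set, only multiples of $f$ have bounded iterates in both time directions. Hence $g\wedge f$ vanishes on the orbits of the $z_n$. By Step 2 it vanishes identically.

Thus $g=af$ almost everywhere, and the argument used for (a) and (b) gives $g=f$ on $\Lambda$. A last application of Step 2, to $g-f$, gives equality on $\mathbb R^d$. ∎

**Proof of Corollary 1.** Take models $g_n$ in the class with $\mathrm{Error}(0)\to0$. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence converging locally uniformly to a model $g$ in the class. In Setting A the derivatives converge as well. The flows converge in the same sense on bounded time intervals.

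The limit has $\mathrm{Error}(0)=0$, so $g=f$ on $\Lambda$ by Theorem 1. Hence $\mathrm{Interp}(g_n)\to0$. In Setting A, thickness also gives $DG=DT$ on $\Lambda$ for the limit. We record the consequence that

$$\eta:=\max_\Lambda\|DG-DT\|\to0\quad\text{as }\mathrm{Error}(0)\to0, \tag{12}$$

uniformly over $\mathcal F_2(L)$. ∎

## Supplementary Note 2: The error bound for the Lorenz system

**Proof of Theorem 2.** We may assume that $\varepsilon>0$ is small. Choose $b\ge\max(1,\kappa)$ so that the first two derivatives of $\varphi_t$ are bounded by $Ce^{b|t|}$. We will enlarge $b$ finitely many times, in a way that depends only on $f$.

Let $p$ lie on the periodic orbit in (L3). A smooth planar diffeomorphism is $C^1$-linearizable near a hyperbolic fixed point [23]. We can therefore write the return map as $(s,u)\mapsto(\lambda_ss,\lambda_uu)$. Let $\Gamma$ be a short arc $\{(0,u)\}$ around $p$, and let $\mathcal D=\bigcup_{|t|\le t_0}\varphi_t\Gamma$ with $t_0$ small. The disc $\mathcal D$ lies in $\Lambda$ and is transverse to $E^s(p)$. On it, $|f|\ge c$.

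*Step 1: derivatives along the unstable manifold.* The homoclinic orbit gives a graph $s=\sigma(u)$ in $\Lambda$ with $\sigma(0)\ne0$. For $(0,u)\in\Gamma$, the points $(\lambda_s^k\sigma(\lambda_u^{-k}u),u)$ lie in $\Lambda$, at distances comparable to $|\lambda_s|^k$ from $(0,u)$.

We can also move within $\Lambda$ along the unstable curve and along the flow. For every $x\in\Gamma$ and small $r$, this gives $y_1,y_2,y_3\in\Lambda$ with $|y_i-x|\asymp r$ and with uniformly independent directions $y_i-x$.

Suppose that $|F|\le\varepsilon$ on $\Lambda$ and $\mathrm{Lip}(DF)\le B$, where $B\ge1$. Taylor's theorem gives $|DF(x)(y_i-x)|\le2\varepsilon+CBr^2$. Taking $r=\sqrt\varepsilon$ yields $\|DF(x)\|\le CB\sqrt\varepsilon$. Apply this to $F=(G-T)\circ\varphi_t$ and enlarge $b$. We obtain

$$\|(DG-DT)(\varphi_tx)\|\le Ce^{b|t|}\sqrt\varepsilon\qquad(x\in\mathcal D,\ t\in\mathbb R).$$

Iterating (9) forward and backward, and enlarging $b$ again, gives

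$$|w(\varphi_tx)-D\varphi_t(x)w(x)|\le Ce^{b|t|}\sqrt\varepsilon\qquad(x\in\mathcal D,\ t\in\Delta t\,\mathbb Z). \tag{13}$$

*Step 2: the error is nearly parallel to $f$ on $\mathcal D$.* Let $t$ be the largest multiple of $\Delta t$ with $e^{bt}\sqrt\varepsilon\le1$. By (13), both $D\varphi_tw(x)$ and $D\varphi_{-t}w(x)$ are bounded by $C$.

Split $w(x)=w^s+w^{cu}$ as in (L1). The projections are uniformly bounded and commute with $D\varphi_t$. The backward bound gives $|w^s|\le Ce^{-\kappa t}$. Since $D\varphi_tw^{cu}$ and $D\varphi_tf(x)=f(\varphi_tx)$ are bounded, area expansion gives $|w^{cu}\wedge f(x)|\le Ce^{-\kappa t}$. With $\beta=\kappa/(2b)\le1/2$, it follows that

$$w(x)=a(x)f(x)+O(\varepsilon^\beta),\qquad|a(x)|\le C\qquad(x\in\mathcal D). \tag{14}$$

By (L2) and transversality, $p$ has an open neighborhood $V$ such that $W^s(z)$ meets $\mathcal D$ for every $z\in V\cap\Lambda$. Choose an intersection point $x$, and put $a_z=a(x)$. Combining (13), (14) and (L2) gives

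$$|(w-a_zf)(\varphi_tz)|\le C\rho(t),\qquad\rho(t):=e^{-\kappa t}+e^{bt}\varepsilon^\beta\qquad(t\in\Delta t\,\mathbb N). \tag{15}$$

*Step 3: one coefficient works on a small ball.* Fix a ball $V_0$ around $p$ whose closure lies in $V$. Then $\mu(V_0)>0$. Choose $c_0>0$ with $\mu\{|f|<c_0\}<\mu(V_0)/2$. For large $\tau\in\Delta t\,\mathbb N$, put $r=e^{-(b+\kappa)\tau}$.

By invariance of $\mu$, the set $\{z\in V_0\cap\Lambda:|f(\varphi_\tau z)|\ge c_0\}$ has measure at least $\mu(V_0)/2$. It is covered by $O(r^{-3})$ cubes of diameter $r$. It therefore contains a point $z_0$ with $\mu(B(z_0,r))\ge cr^3$.

For $z\in\Lambda\cap B(z_0,2r)$, we have $|\varphi_\tau z-\varphi_\tau z_0|\le Ce^{-\kappa\tau}$. Comparing (15) at time $\tau$ for $z$ and $z_0$ gives $|a_z-a_{z_0}|\le C\rho(\tau)$. Set $a_0=a_{z_0}$ and $F=|w-a_0f|$. Then $\|F\|_{\rm Lip}\le C$, and

$$F(\varphi_tz)\le C\big(\rho(t)+\rho(\tau)\big)\qquad(z\in\Lambda\cap B(z_0,2r),\ t\in\Delta t\,\mathbb N).$$

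*Step 4: mixing spreads the estimate.* Take a $(1/r)$-Lipschitz function $\chi$ with values in $[0,1]$, equal to one on $B(z_0,r)$ and zero outside $B(z_0,2r)$. Apply (L4) to $\chi$ and $F$, and divide by $\int\chi\,d\mu\ge cr^3$. This gives

$$\int F\,d\mu\le C\big(\rho(t)+\rho(\tau)+r^{-4}e^{-\kappa t}\big).$$

Fix an integer $m\ge5+4b/\kappa$ and take $t=m\tau$. The right side is at most $C(e^{-\kappa\tau}+e^{bm\tau}\varepsilon^\beta)$. Let $\tau$ be the largest multiple of $\Delta t$ with $e^{(bm+\kappa)\tau}\varepsilon^\beta\le1$. Then

$$\int|g-(1+a_0)f|\,d\mu\le C\varepsilon^\gamma,\qquad\gamma=\frac{\beta\kappa}{bm+\kappa}. \tag{16}$$

This exponent is independent of $\Delta t$ and $L$.

*Step 5: the snapshots determine the speed.* Gronwall's inequality gives

$$|G(x)-\varphi_{(1+a_0)\Delta t}(x)|\le e^{L\Delta t}\int_0^{\Delta t}F(\varphi_{(1+a_0)t}x)\,dt.$$

Put $\theta(s)=\int|\varphi_sx-x|\,d\mu(x)$. Integrating the last inequality, and using (16), invariance of $\mu$ and $|G-T|\le\varepsilon$, we find $\theta(a_0\Delta t)\le C\varepsilon^\gamma$.

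By (10), the continuous function $\theta(s)/|s|$ is positive for $s\ne0$. Its limit at zero is $\int|f|\,d\mu>0$. Since $|a_0|\le C$, we conclude that $|a_0|\le C\varepsilon^\gamma$.

Together with (16), this bounds the first integral in (5). The second is at most $\Delta t\,e^{L\Delta t}$ times the first, by Gronwall's inequality and invariance of $\mu$. ∎

## Supplementary Note 3: The optimal upper bound

**Proof of Lemma 2.** Put $e=v\circ T-DT\,v$, regarding $e(x)$ as a vector at $Tx$. Since $v$ is bounded, its stable and unstable components satisfy

$$v^s(x)=\sum_{j\ge0}DT^j\,e^s(T^{-j-1}x),\qquad v^u(x)=-\sum_{j\ge0}DT^{-j-1}e^u(T^jx).$$

Both sums are $O(\delta)$. Hence $|v-af|\le C\delta$. Substituting this into the definition of $e$ gives $|a\circ T-a|\le C\delta$. Also, $a$ is $C_B$-Lipschitz.

Fix a contraction rate $\kappa>0$ for the strong manifolds. Call a pair $x,y\in\Lambda$ an *$A$-link* if $|\varphi_tx-\varphi_ty|\le Ae^{-\kappa|t|}$ either for all $t\ge0$ or for all $t\le0$. Following the pair for $n$ samples in the appropriate direction gives

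$$|a(x)-a(y)|\le Cn\delta+C_BAe^{-\kappa n\Delta t}.$$

For $n=\lceil\log(1/\delta)/(\kappa\Delta t)\rceil$, this is $O(\delta\log(1/\delta))$. It remains to join any two points of $\Lambda$ by a chain of at most $N$ such links, with $A$ and $N$ fixed. We call these *bounded chains*. Applying $\varphi_s$ with $|s|$ bounded preserves this property, after increasing $A$.

Since $\Lambda$ is not jointly integrable, we can choose a small $\rho$ and points $y\in\Lambda$, $x\in W^s_\rho(y)\cap\Lambda$, $z\in W^u_\rho(y)$ with $\nu_0=\nu(x,z)\ne0$. We have $\nu(x,y)=0$, and $W^u_\rho(y)$ is a connected subset of $\Lambda$. For every $s$ between $0$ and $\nu_0$, some $z_s\in W^u_\rho(y)$ therefore satisfies $\nu(x,z_s)=s$. Let $q_s$ be the corresponding intersection point in (8). Then

$$y,\quad x,\quad q_s,\quad\varphi_{-s}z_s,\quad\varphi_{-s}y$$

is a chain of four links. Translating by the flow and concatenating, we obtain bounded chains from $y$ to $\varphi_sy$ for all $s$ in any fixed bounded interval.

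Since $\Lambda$ is compact and connected, any $x'\in\Lambda$ is joined to $y$ by a sequence of uniformly bounded length in which consecutive points are close enough for (8). Each step gives two links and a small time shift. Translating the later steps by the accumulated shifts gives a bounded chain from $x'$ to some $\varphi_sy$ with $|s|\le C$. The previous paragraph completes it to a chain ending at $y$. ∎

**Proof of Theorem 3(a).** Let $\mathrm{Error}(0)\le\varepsilon$ and write $M=\mathrm{Interp}(g)$. Since $M\le C$ always, we may assume that $\varepsilon$ is small. Corollary 1 then makes $M$ small, uniformly over the class. In Setting A, the number $\eta$ in (12) is also small. In Setting B, put $\eta=0$.

For $t\in[0,\Delta t]$ and $y\in\Lambda$, define

$$v_t(y)=\psi_t(\varphi_{-t}y)-y,\qquad r=\max_{t,y}\operatorname{dist}(y+v_t(y),\Lambda).$$

Then $\|v_t\|_{\rm Lip}\le C$, $\max_{t,y}|v_t(y)|=M$, and $r\le M$.

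*Step 1: the displacement is almost invariant.* Within distance $r$ of $\Lambda$, we have $|G-T|\le\varepsilon+\eta r+Cr^2$. In Setting A this is Taylor's theorem. In Setting B it holds because these points belong to $K$.

Write $x=\varphi_{-t}y$. Since $\psi_t$ commutes with $G$,

$$
\begin{aligned}
Ty+v_t(Ty)=\psi_t(Tx)&=\psi_t(Gx)+O(\varepsilon)\\
&=G(y+v_t(y))+O(\varepsilon)\\
&=Ty+DT(y)v_t(y)+O(\varepsilon+\eta r+M^2).
\end{aligned}
$$

The first estimate of Lemma 2 shows that $v_t(y)=a(y)f(y)+O(\varepsilon+\eta r+M^2)$, with $|a(y)|\le CM$. Now $y+a(y)f(y)$ is within $O(M^2)$ of $\varphi_{a(y)}y\in\Lambda$. Hence $r\le C(\varepsilon+\eta r+M^2)$.

Since $\eta$ is small, $r\le C(\varepsilon+M^2)$. Every $v_t$ thus satisfies the hypothesis of Lemma 2 with

$$\delta=C(\varepsilon+M^2).$$

Put $\theta=\delta\log(1/\delta)$. Both estimates of the lemma together give numbers $a_t$, with $|a_t|\le CM$, such that

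$$\psi_tx=\varphi_{t+a_t}x+O(\theta)\qquad(x\in\Lambda,\ 0\le t\le\Delta t). \tag{17}$$

*Step 2: the time shifts are small.* Using (17) twice gives $\psi_{2t}x=\varphi_{2t+2a_t}x+O(\theta)$.

Let $t'=2t$ if $2t\le\Delta t$, and $t'=2t-\Delta t$ otherwise. In the second case, $\psi_{2t}x=\psi_{t'}(Tx)+O(\varepsilon)$. In both cases, (17) also gives $\psi_{2t}x=\varphi_{2t+a_{t'}}x+O(\theta)$.

The shifts are small and $|f|\ge c$ on $\Lambda$, so $|2a_t-a_{t'}|\le C\theta$. Taking suprema gives $2\sup|a_t|\le\sup|a_t|+C\theta$. Thus $\sup|a_t|\le C\theta$, and (17) yields

$$M\le C\delta\log(1/\delta).$$

If $M^2>\varepsilon$, this implies $M\le CM^2\log(1/M)$, which is false for small $M>0$. Therefore $M^2\le\varepsilon$, and $M\le C\varepsilon\log(1/\varepsilon)$. ∎

## Supplementary Note 4: Lower bounds

**Proof of Lemma 3.** For small $c_1$, we have $|Du\,f|\le1/2$ and $\|g-f\|_{C^2}\le Cc_1$. Hence $g\in\mathcal F_2(L)$. Its flow is $\psi_tx=\varphi_\tau x$, where

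$$\tau+u(\varphi_\tau x)-u(x)=t.$$

The derivative of the left side with respect to $\tau$ lies in $[1/2,3/2]$. Consequently,

$$\tfrac23|u(\varphi_tx)-u(x)|\le|\tau-t|\le2|u(\varphi_tx)-u(x)|.$$

The upper bound at $t=\Delta t$ and $|f|\le L$ prove the first claim. For the second, $|f(\varphi_tx)|\ge c_0e^{-L\Delta t}$ and $|\tau-t|\le4c_1$. If $c_1$ is small enough, these imply $|\varphi_\tau x-\varphi_tx|\ge c|\tau-t|$. ∎

**Proof of Theorem 4.** We construct a clock error that changes by $O(\varepsilon)$ per sample and accumulates over $n$ samples.

Choose $c_0,m_0>0$ such that $\{|f|\ge c_0\}$ has invariant measure at least $m_0$. By averaging, for every $n$ there is $x\in\Lambda$ for which at least $m_0n$ of the points $x_j=T^jx$, $0\le j<n$, lie in this set. Starting at the first such point, we may assume that $|f(x)|\ge c_0$. Let $I=\{i<n:|f(x_i)|\ge c_0\}$.

For $i\in I$, the coordinate along $f(x_i)$ increases at rate at least $c_0/2$ throughout a ball of fixed radius around $x_i$. Speeds are bounded by $L$. For small $r$, an orbit segment of duration $\Delta t$ therefore spends time at most $Cr$ in $B(x_i,r)$. Take $r=c/n^2$ with $c$ small. A union bound gives $t\in[0,\Delta t]$ such that

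$$|\varphi_tx_j-x_i|>r\qquad(i\in I,\ 0\le j<n).$$

By mollification, there is a smooth $F:\mathbb R^d\to[0,1]$ that equals one at each $x_i$ with $i\in I$, vanishes outside their $r$-neighborhood, and has $\|F\|_{C^3}\le Cr^{-3}$. Set

$$u=\frac{\varepsilon}{2L}\sum_{j=0}^{n-1}F\circ T^j.$$

The difference $u\circ T-u$ telescopes, so $|u\circ T-u|\le\varepsilon/(2L)$ everywhere. Moreover, $u(x)\ge m_0n\varepsilon/(2L)$ and $u(\varphi_tx)=0$. By Lemma 3,

$$\|u\|_{C^3}\le c_1\quad\Longrightarrow\quad W(\varepsilon)\ge c\,n\varepsilon. \tag{18}$$

The chain rule gives $\|u\|_{C^3}\le C\varepsilon n^7e^{Cn}$. Taking $n=\lfloor c\log(1/\varepsilon)\rfloor$ with $c$ small proves (6).

Now assume subexponential growth on $K$, and fix any $\kappa>0$. For some $m$, we have $\|DT^m\|\le e^{\kappa m}$ on a neighborhood of $K$. Since $T(K)\subseteq K$, orbits that start within $c_\kappa e^{-\kappa n}$ of $K$ remain in this neighborhood for $n$ samples. Along every part of such an orbit of length $j$, we have $\|DT^j\|\le C_\kappa e^{\kappa j}$.

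By the chain rule, the first three derivatives of $F\circ T^j$ at these starting points are bounded by a polynomial in $n$ times $C_\kappa e^{3\kappa n}$. Multiply $u$ by a cutoff that equals one on $K$, is supported within distance $c_\kappa e^{-\kappa n}$ of $K$, and has $C^3$ norm at most $C_\kappa e^{3\kappa n}$.

The values of $u$ on $K$ do not change, so (18) still holds, with $c$ independent of $\kappa$. We now have $\|u\|_{C^3}\le C_\kappa\varepsilon e^{7\kappa n}$. For small $\varepsilon$, we can therefore take $n=\lfloor\log(1/\varepsilon)/(8\kappa)\rfloor$. Thus

$$\liminf_{\varepsilon\to0}\frac{W(\varepsilon)}{\varepsilon\log(1/\varepsilon)}\ge\frac{c}{8\kappa}.$$

Since $\kappa$ was arbitrary, the limit is infinite. ∎

**Proof of Theorem 3(b).** By definition, $\nu(x,\cdot)$ is constant along local stable manifolds and increases at unit speed along the flow.

Under joint integrability it is also constant along small unstable discs. To see this, let $s=\nu(x,y)$, let $q$ be the intersection point in (8), and take $y'\in W^u_{\rm loc}(y)$ close to $y$. Joint integrability at $\varphi_{-s}y$ gives $\nu(q,\varphi_{-s}y')=0$. Since $q$ and $x$ lie on the same local unstable manifold, $\nu(x,y')=s$.

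Moving from $y$ to $z$ along an unstable disc, a stable disc and the flow now gives

$$\nu(x,z)=\nu(x,y)+\nu(y,z) \tag{19}$$

for all sufficiently close $x,y,z\in\Lambda$.

Fix a sufficiently fine finite net $\{p_i\}$ in $\Lambda$, and a Lipschitz partition of unity $\{\chi_i\}$ with $\chi_i$ supported near $p_i$. Let $m$ be the number of pairs $(i,j)$ for which $\nu(p_i,p_j)$ is defined. For a large integer $Q$, Dirichlet's approximation theorem gives an integer $1\le k\le Q^m$ such that every $k\nu(p_i,p_j)/\Delta t$ is within $1/Q$ of an integer. Put

$$\omega=\frac{2\pi k}{\Delta t},\qquad Z(y)=\sum_j\chi_j(y)e^{\mathrm i\omega\nu(p_j,y)}.$$

By (19), $Z(y)=e^{\mathrm i\omega\nu(p_i,y)}+O(1/Q)$ near each $p_i$. Subdividing $[0,\Delta t]$ into a bounded number of short intervals gives

$$|Z|=1+O(1/Q),\qquad Z\circ\varphi_t=e^{\mathrm i\omega t}Z+O(1/Q)\quad(0\le t\le\Delta t).$$

In particular, $|Z\circ T-Z|\le C/Q$. There is also $y\in\Lambda$ with $\operatorname{Re}Z(y)\ge3/4$. At $t_*=\Delta t/(2k)$, we then have $\operatorname{Re}Z(\varphi_{t_*}y)\le-1/2$.

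The Hölder norm of $Z$ is polynomial in $Q$. Extend $\operatorname{Re}Z$ to a bounded Hölder function on $\mathbb R^d$ and mollify it. This gives a smooth $U$ with $|U-\operatorname{Re}Z|\le1/Q$ on $\Lambda$ and $\|U\|_{C^3}\le Q^{N_0}$, for a fixed $N_0$. It follows that $|U\circ T-U|\le C/Q$ within distance $Q^{-N_0-1}$ of $\Lambda$.

Exponential attraction puts $T^n(K)$ within this distance for some $n=O(\log Q)$. By the chain rule, $\|U\circ T^n\|_{C^3}\le c_1Q^N$ for a fixed $N$ and all large $Q$. Apply Lemma 3 to $u=Q^{-N}U\circ T^n$, at $x=T^{-n}y$ and $t=t_*$. The resulting model satisfies

$$\mathrm{Error}(0)\le CQ^{-N-1},\qquad\mathrm{Interp}(g)\ge cQ^{-N}.$$

Choosing $Q$ to be the least integer with $CQ^{-N-1}\le\varepsilon$ proves the claim, with $\alpha=N/(N+1)$. ∎
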